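# Sparsity in $L_2$-regularized DNNs: Removing the Homogeneity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many different neurons an $L_2$-regularized deep neural network (DNN) needs on a training set of size $N$. Jacot, Golikov, Hongler and Gabriel showed that $N(N+1)$ neurons per hidden layer suffice if the non-linearity is positively homogeneous. We remove this assumption. For any non-linearity, depth and widths, every network can be replaced by one with the same training outputs, a squared norm at most $1+\epsilon$ times as large, and at most $N(N+1)\log_2(256/\epsilon)$ distinct neurons per hidden layer.

We then show that both changes to the statement are forced. For every non-homogeneous non-linearity satisfying mild regularity conditions, the total width admits no bound in terms of $N$, and the order $N^2\log(1/\epsilon)$ is optimal for $2^{-N}\le\epsilon\le N^{-5}$. For tanh, sigmoid, softplus, GELU, SiLU, ELU and the clipped ReLU, exact minimizers can require exponentially many distinct neurons.

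## 1 Introduction

Adding an $L_2$ penalty to the loss of a wide DNN tends to make its neurons redundant, so that the learned function is that of a much smaller network. It is natural to ask how small this network can be, and which properties of the non-linearity are responsible.

For positively homogeneous non-linearities such as the ReLU, the worst-case order is known. Shallow networks reduce to a convex problem with sparse solutions [2]. At any depth, Jacot et al. [1] proved that the minimal loss reaches a plateau once the hidden layers have $N(N+1)$ neurons, and that $N^2/4$ neurons can be necessary. Shenouda et al. [3] lowered the upper bound to a product of two ranks, which is at most $N^2$ (see also [4]). The matrices of large CP-rank in [5, 6], inserted in the construction of [1], raise the lower bound to $(1/2-o(1))N^2$.

These upper bounds rely on rescaling neurons, which is impossible for tanh, GELU or SiLU. Representer theorems exist for such non-linearities [3, 7], but they replace the $L_2$ penalty by a variation norm. For the $L_2$ penalty itself, [8] bounds the number of distinct neurons independently of the width, in the first layer and under a non-degeneracy assumption. To our knowledge, no counterpart of the bound of [1] was known for general non-linearities.

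### 1.1 Contributions

Without homogeneity, a network reinforces a feature by repeating a neuron. We therefore count distinct neurons, which in the homogeneous case is equivalent to counting neurons.

1. For **every** function $\sigma:\mathbb R\to\mathbb R$, $N(N+1)\log_2(256/\epsilon)$ distinct neurons per layer suffice to come within a factor $1+\epsilon$ of the loss of any network (Theorem 4). The bound does not depend on $\sigma$, the depth, the widths, the regularization strength or the values of the data. We also extend the rank bound of [3] (Proposition 6).
2. For **each** regular non-homogeneous $\sigma$, the order $N^2\log(1/\epsilon)$ is tight for $2^{-N}\le\epsilon\le N^{-5}$. For tanh it remains tight down to doubly exponentially small $\epsilon$ (Theorem 10).
3. Among regular non-linearities with $\sigma(0)=0$, the exact plateau of [1] characterizes homogeneity (Corollary 11). For the usual smooth non-linearities and the clipped ReLU, there are datasets on which all global minimizers have $2^{\Omega(N)}$ distinct neurons (Theorem 13).

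## 2 Setup

We use the notation of [1]. A network of depth $L$ and widths $\mathbf n$ has weight matrices $W_\ell\in\mathbb R^{n_\ell\times(n_{\ell-1}+1)}$. On inputs $X\in\mathbb R^{n_0\times N}$, with $N\ge2$, its representations are
$$
Z_0^\sigma=\begin{pmatrix}X\\ \beta\mathbf 1_N^T\end{pmatrix},\qquad Z_\ell=W_\ell Z_{\ell-1}^\sigma,\qquad Z_\ell^\sigma=\begin{pmatrix}\sigma(Z_\ell)\\ \beta\mathbf 1_N^T\end{pmatrix},
$$
where $\beta\in\mathbb R$ sets the amount of bias and scalar functions act entrywise. The outputs are $Z_L$ and the network function is $f_{\mathbf W}$. We write $z_{\ell,k}\in\mathbb R^N$ for the $k$-th row of $Z_\ell$, and $K_\ell^\sigma=(Z_\ell^\sigma)^TZ_\ell^\sigma$.

### 2.1 Regularized Loss and Reduced Width

For a cost $C\ge0$ and $\lambda>0$, the regularized loss is
$$
\mathcal L_\lambda(\mathbf W)=C(Z_L)+\lambda\|\mathbf W\|^2,\qquad \|\mathbf W\|^2=\sum_{\ell}\|W_\ell\|_F^2 .
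$$
The representation cost $R_{\mathbf n}(X,Y)$ is the infimum of $\|\mathbf W\|^2$ under the constraint $Z_L=Y$, and $R(X,Y)=\inf_{\mathbf n}R_{\mathbf n}(X,Y)$ at fixed depth. We call $\mathbf W$ *$\epsilon$-optimal* if $Z_L=Y$ and $\|\mathbf W\|^2\le(1+\epsilon)R(X,Y)$, and *optimal* if this holds with $\epsilon=0$.

**Definition 1.** The *reduced width* $m_\ell(\mathbf W)$ of a hidden layer is the number of distinct rows of $W_\ell$.

Neurons with equal incoming weights can be merged by adding their outgoing weights. Hence $f_{\mathbf W}$ agrees on the whole input space with a network of widths $m_\ell(\mathbf W)$.

If $\sigma$ is positively homogeneous, merging need not increase the norm: $\mu$ neurons with incoming weights $w$ and outgoing weights $v_1,\dots,v_\mu$ can be replaced by the neuron $(\sqrt\mu\,w,\sum_iv_i/\sqrt\mu)$. Bounds on the width and on the reduced width are then equivalent.

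## 3 Reformulation of the Regularized Loss: Neuron Multiplicities

### 3.1 Resampling the hidden layers

Following [1], we describe a network by its representations. The cost of producing the neuron $z_{\ell,k}$ from the previous layer is
$$
c_{\ell,k}=z_{\ell,k}^T(K^\sigma_{\ell-1})^+z_{\ell,k},
$$
where $(\cdot)^+$ is the pseudo-inverse. We give each hidden neuron an integer multiplicity $\mu_{\ell,k}\ge0$, set $\mu_{L,k}=1$ and $K_0^\mu=K_0^\sigma$, and define
$$
K_\ell^\mu=\sum_k\mu_{\ell,k}\,\sigma(z_{\ell,k})\sigma(z_{\ell,k})^T+\beta^2\mathbf 1_{N\times N}.
$$
The reformulation of [1] then takes the following form.

**Proposition 2.** *We have $\sum_kc_{\ell,k}\le\|W_\ell\|_F^2$. If $\operatorname{Im}K_\ell^\mu=\operatorname{Im}K_\ell^\sigma$ for all hidden layers, there is a network $\mathbf W'$ whose $\ell$-th representation consists of $\mu_{\ell,k}$ copies of each $z_{\ell,k}$. It has outputs $Z_L$, reduced widths $m_\ell(\mathbf W')\le\#\{k:\mu_{\ell,k}>0\}$, and*
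$$
\|W'_\ell\|_F^2=\sum_k\mu_{\ell,k}\,z_{\ell,k}^T(K_{\ell-1}^\mu)^+z_{\ell,k}.
$$

*Proof.* Let $Z'_\ell$ be the matrix of repeated rows and put $W'_\ell=Z'_\ell(Z'^{\sigma}_{\ell-1})^+$. The rows of $Z'_\ell$ lie in $\operatorname{Im}K^\sigma_{\ell-1}=\operatorname{Im}K^\mu_{\ell-1}$, which is the row space of $Z'^\sigma_{\ell-1}$. Thus $W'_\ell Z'^\sigma_{\ell-1}=Z'_\ell$. Equal rows of $Z'_\ell$ give equal rows of $W'_\ell$, and the norm formula follows from $A^+(A^+)^T=(A^TA)^+$. When all multiplicities are $1$, $W'_\ell$ is $W_\ell$ times an orthogonal projection, which gives the first claim. ∎

### 3.2 Carathéodory's theorem with integer coefficients

With real multiplicities, Carathéodory's theorem for cones would now give a sparse network. We need a substitute with integer coefficients. For a cone $\mathcal C$, write $x\preceq y$ if $y-x\in\mathcal C$.

**Proposition 3.** *Let $\mathcal C\subset\mathbb R^D$, $D\ge2$, be a closed convex cone containing no line. Let $g_1,\dots,g_n\in\mathcal C$, $g=\sum_kg_k$ and $0<\delta\le1/4$. There are integers $\mu_k\ge0$, of which at most $\frac32D\log_2(64/\delta)$ are non-zero, such that $1\le\sum_k\mu_k\le n$ and*
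$$
(1-\delta)g\preceq\sum_k\mu_kg_k\preceq(1+\delta)g .
$$

The proof finds two groups of terms with nearly equal sums, deletes one and doubles the other. This exchange is the idea behind the bound of Eisenbrand and Shmonin [9] for integer vectors. Kuhlmann, Oertel and Weismantel [10] obtained exponentially decaying errors for simplicial cones, with constants depending on the generators. Approximation in the order of a cone with real coefficients is studied in [12].

We need a bound that depends neither on $n$ nor on the $g_k$. We obtain it by measuring errors relative to $g$, and by deleting a constant fraction of the terms at each step, as in Beck's partial colouring method [11].

## 4 Sparsity of the Regularized Optimum for General DNNs

Combining the two propositions gives our main result.

**Theorem 4.** *Let $\sigma:\mathbb R\to\mathbb R$ be any function and $0<\epsilon\le1$. For any inputs $X$ and any network $\mathbf W$ of depth $L$ and widths $\mathbf n$, there is a network $\mathbf W'$ of depth $L$ and widths $\mathbf n'\le\mathbf n$ with the same outputs on $X$, such that $\|W'_\ell\|_F^2\le(1+\epsilon)\|W_\ell\|_F^2$ in every layer and*
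$$
m_\ell(\mathbf W')\le N(N+1)\log_2\frac{256}{\epsilon}
$$
*in every hidden layer.*

*Proof.* In each hidden layer, apply Proposition 3 with $\delta=\epsilon/4$ to the pairs
$$
g_k=\big(\sigma(z_{\ell,k})\sigma(z_{\ell,k})^T,\;c_{\ell,k}\big).
$$
They lie in the product of the positive semidefinite cone and $\mathbb R_+$. Its dimension is $D=N(N+1)/2+1$, and $\frac32D\le N(N+1)$ since $N\ge2$. We obtain
$$
(1-\delta)K_\ell^\sigma\preceq K_\ell^\mu\preceq(1+\delta)K_\ell^\sigma,\qquad\sum_k\mu_{\ell,k}c_{\ell,k}\le(1+\delta)\|W_\ell\|_F^2 .
$$
Hence $K_\ell^\mu$ and $K^\sigma_\ell$ have the same image, and $(K_\ell^\mu)^+\preceq(1-\delta)^{-1}(K^\sigma_\ell)^+$. By Proposition 2, the squared norm of each layer grows by a factor of at most $\frac{1+\delta}{1-\delta}\le1+\epsilon$. ∎

Errors do not accumulate with depth, because the retained neurons keep their exact values on the training set. The theorem applies in particular to all local and global minima. It shows that the loss approaches its infimum exponentially fast in the reduced width.

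**Corollary 5.** *For any widths $\mathbf n$ and any $m\ge8N(N+1)$, the infimum of $\mathcal L_\lambda$ over networks of widths at most $\mathbf n$ and reduced widths at most $m$ is at most*
$$
\Big(1+256\cdot2^{-m/(N(N+1))}\Big)\inf_{\mathbf W\text{ of widths }\mathbf n}\mathcal L_\lambda(\mathbf W).
$$

*Proof.* Take $\epsilon=256\cdot2^{-m/(N(N+1))}$ in Theorem 4 and use $C\ge0$. ∎

### 4.1 Low-Rank Hidden Representations

For homogeneous networks, [3] bounds the necessary width by $r_\ell q_\ell$, where $r_\ell=\operatorname{Rank}Z_\ell^\sigma$ and $q_\ell=\operatorname{Rank}Z_{\ell+1}$. This refinement also survives up to a logarithm.

**Proposition 6.** *In the setting of Theorem 4, suppose that all $q_\ell\ge1$. There is a network $\mathbf W'$ with the same outputs on $X$, with $\|W'_\ell\|_F^2\le(1+\epsilon)\|W_\ell\|_F^2$, and with*
$$
m_\ell(\mathbf W')=O\big(r_\ell q_\ell\log(2r_\ell/\epsilon)\big),
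$$
*where the implied constant is absolute.*

For example, a shallow network with scalar outputs needs only $O(N\log(N/\epsilon))$ distinct neurons, whatever its non-linearity.

### 4.2 Tightness of the Upper Bound

As in [1], our lower bounds use shallow networks without bias ($L=2$, $\beta=0$).

**Definition 7.** Let $\bar\sigma=\sigma-\sigma(0)$. We call $\sigma$ *regular* if it is Lipschitz, it is $C^1$ outside a finite set, and $\bar\sigma(t)/t$ has a limit at each of $0^+,0^-,+\infty,-\infty$. We call $\sigma$ *non-homogeneous* if $\bar\sigma$ is not positively homogeneous of degree one.

Tanh, sigmoid, softplus, GELU, SiLU, ELU, hard tanh and the clipped ReLU are regular and non-homogeneous. The key step is that any such $\sigma$ has a preferred scale, which finitely many collinear datapoints can detect.

**Lemma 8.** *Let $\sigma$ be regular and non-homogeneous. There are $\kappa>0$ and an even or odd function $\phi(t)=\sum_{\nu=1}^p\alpha_\nu\sigma(\xi_\nu t)$ such that $\phi(1)=1$ and*
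$$
t^2-\phi(t)^2\ge\kappa\operatorname{dist}(t,\{-1,0,1\})^2\qquad\text{for all }t\in\mathbb R .
$$

We use $\phi$ as a dual certificate, in the spirit of convex formulations of shallow networks [2]. It yields datasets on which all nearly optimal networks have weights close to $\{-1,0,1\}$. A first consequence is that Theorem 4 cannot hold for the total width.

**Proposition 9.** *Let $\sigma$ be regular and non-homogeneous. There are $N$ and $\epsilon_0>0$ such that for every integer $M\ge1$, some dataset of size $N$ with scalar inputs and outputs has $R(X,Y)=2M$, and all its $\epsilon_0$-optimal networks have $n_1\ge M/4$.*

The logarithm is necessary as well. As in [1], the factor $N^2$ comes from the edges of a complete bipartite graph. We force $s\approx\log(1/\epsilon)$ distinct neurons on each edge by requiring $s$ powers of two to sum to $2^s-1$.

**Theorem 10.** *Let $\sigma$ be regular and non-homogeneous. There are $c>0$ and $N_0$, depending only on $\sigma$, such that the following holds for all $N\ge N_0$ and $0\le\epsilon\le N^{-5}$. Some dataset of size $N$ admits an optimal network, and all its $\epsilon$-optimal networks satisfy*
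$$
m_1(\mathbf W)\ge c\,N^2\min\{N,\log(1/\epsilon)\}.
$$
*For $\sigma=\tanh$, the right-hand side can be replaced by $c\,N^2\min\{2^{cN},\log(1/\epsilon)\}$.*

For each such $\sigma$, the worst-case reduced width is thus $\Theta(N^2\log(1/\epsilon))$ when $2^{-N}\le\epsilon\le N^{-5}$.

### 4.3 Exact Minimizers

Setting $\epsilon=0$ gives a converse to the theorem of [1].

**Corollary 11.** *For regular $\sigma$ with $\sigma(0)=0$, the following are equivalent.*

1. *$\sigma$ is positively homogeneous.*
2. *$R(X,Y)$, whenever finite, is attained at widths bounded by a function of $N$.*
3. *$R(X,Y)$, whenever finite, is attained at reduced widths bounded by a function of $N$ which is $o(N^3)$.*

*Proof.* By [1], in the homogeneous case $R_{\mathbf n}(X,Y)=R(X,Y)$ once all hidden widths are at least $N(N+1)$. This value is attained when finite, by compactness, so 1 implies 2 and 3. If 1 fails, Proposition 9 contradicts 2 and Theorem 10 contradicts 3. ∎

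**Remark 12.** Some growth condition is needed here. If $\sigma$ is homogeneous of degree $q>1$, like the squared ReLU, a real multiplicity $\mu$ is realized by the single neuron $\mu^{1/(2q)}z_{\ell,k}$ at the concave cost $\mu^{1/q}c_{\ell,k}$. After discarding inactive neurons, the multiplicities that preserve $K^\sigma_\ell$ form a polytope. The cost is minimal at a vertex, so $O(N^2)$ neurons suffice exactly.

For common non-linearities, the exact statement fails by much more than a factor $N$.

**Theorem 13.** *(a) Let $\sigma$ be regular, and suppose there is an open interval on no subinterval of which $\sigma$ is a polynomial. Let $p$ be as in Lemma 8. For every $N>p$, some dataset of size $N$ admits an optimal network, and all its optimal networks have at least $3^{\lfloor(N-1)/p\rfloor-1}$ neurons with pairwise non-proportional incoming weights.*

*(b) For the clipped ReLU $\sigma(t)=\min\{\max\{t,0\},1\}$ and even $N\ge4$, the same holds with $2^{N/2-1}$ neurons.*

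Part (a) covers tanh, sigmoid, softplus, GELU, SiLU and ELU.

**Remark 14.** The lower bounds for optimal networks also hold for the regularized mean squared error, for every $\lambda>0$. After a shift of the labels, its global minimizers over all widths are exactly the optimal networks of the original dataset (Appendix B.2).

### 4.4 Conclusion

The quadratic sparsity of $L_2$-regularized DNNs holds for every non-linearity: each additional bit of accuracy costs at most $N(N+1)$ distinct neurons per layer. Homogeneity is what makes this convergence stop at quadratic width. Without it, the exact optimum can be exponentially wide.

Our upper bound uses the pigeonhole principle and gives no efficient algorithm. We have not determined the optimal order for $\epsilon>N^{-5}$, nor whether the exponential lower bound holds for all regular non-homogeneous piecewise polynomials.

# Appendix

Appendix A proves Propositions 3 and 6. Appendix B proves Lemma 8 and derives a rigidity property of nearly optimal networks, which gives Proposition 9 and Remark 14. Appendix C proves Theorems 10 and 13.

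## A Upper Bounds

### A.1 Proof of Proposition 3

If $g=0$, all $g_k$ vanish and we keep one term. Otherwise, since $\mathcal C$ is closed and contains no line,
$$
\|x\|_g=\min\{t\ge0:-tg\preceq x\preceq tg\}
$$
is a norm on the span of the $g_k$. Put $b=\log_2(64/\delta)\ge8$ and $m=\frac32Db\ge24$. We start from $\mu_k=1$ and repeat the following step while the support of $\mu$ has size $s>m$. We assume that $\|\sum_k\mu_kg_k-g\|_g\le\delta$ before the step, and check below that this persists.

**One step.** Take a maximal family of subsets of the support whose pairwise symmetric differences have more than $s/64$ elements. The Hamming balls of radius $s/64$ around its members cover all subsets. Each ball has at most $2^{sH(1/64)}\le2^{s/8}$ elements, where $H$ is the binary entropy, so the family has at least $2^{7s/8}$ members. Keeping those of the most frequent cardinality leaves
$$
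Q\ge2^{7s/8}/(s+1)\ge2^{2s/3}
$$
members, since $s\ge24$.

For each member $A$, the sum $g(A)=\sum_{k\in A}\mu_kg_k$ satisfies $0\preceq g(A)\preceq2g$, so it lies in the unit ball centered at $g$. By comparing volumes, this ball contains at most $(1+2/\eta)^D$ points at mutual distances at least $\eta$. As $Q^{1/D}\ge2^{bs/m}\ge256$, two members $A\ne B$ satisfy
$$
\|g(A)-g(B)\|_g\le\frac2{Q^{1/D}-1}\le2.01\cdot2^{-bs/m}.
$$
Name them so that $\sum_A\mu_k\le\sum_B\mu_k$. Double $\mu$ on $A\setminus B$ and set it to zero on $B\setminus A$. Then $\sum_k\mu_k$ does not increase, and $\sum_k\mu_kg_k$ changes by $g(A)-g(B)$. Since $|A|=|B|$, the support stays non-empty and loses more than $s/128$ elements.

**Total error.** Let $s_1>\dots>s_J>m$ be the support sizes at the start of the steps performed so far. Then $s_{J-i}\ge m(1-1/128)^{-i}\ge m(1+i/128)$. The accumulated error is at most
$$
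2.01\sum_{i\ge0}2^{-b(1+i/128)}\le\frac{2.01\cdot2^{-b}}{1-2^{-1/16}}\le48\cdot2^{-b}<\delta .
$$
The assumption therefore persists, and the procedure ends with a support of size at most $m$. ∎

### A.2 Proof of Proposition 6

Fix a hidden layer and drop its index. Put $\theta=\epsilon/8$ and $\delta=\theta^{3/2}/(2r^2)$. We work in the $r$-dimensional space $\operatorname{Im}K^\sigma$. Let $T=(K^\sigma)^{-1/2}$, $v_k=T\sigma(z_k)$ and $v_0=T(\beta\mathbf 1_N)$, so that $\sum_{k\ge0}v_kv_k^T=I$. Let $U$ be the image under $T$ of the row space of $Z_{\ell+1}$. It has dimension $q$.

Choose $t_k>0$ with $\sum_{k\ge1}t_k\le2$ and $c_k\le t_k\sum_jc_j$. Among the vectors $v_k/\sqrt{t_k}$, $k\ge1$, choose a basis of their span of maximal volume, indexed by $B$. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis. The Cauchy–Schwarz inequality gives
$$
\sum_{k\ge1}v_kv_k^T\preceq2r\sum_{k\in B}v_kv_k^T/t_k.\tag{A.1}
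$$

Apply Proposition 3 to the triples $(v_kv_k^T|_U,\|v_k\|^2,c_k)$ with $k\notin B\cup\{0\}$, if there are any. They lie in the cone $\{(E,\tau,c):\|E\|_{\rm op}\le\tau,\ c\ge0\}$ of dimension $rq+2$. Set $\mu_k=1$ on $B\cup\{0\}$ and $M_1=\sum_{k\ge0}\mu_kv_kv_k^T$. Adding the two cone inequalities, and using the triangle inequality and $\sum_k\|v_k\|^2=r$, we get
$$
\|(M_1-I)|_U\|_{\rm op}\le\delta r .
$$

Now add $\lfloor\theta/(rt_k)\rfloor$ copies of each neuron $k\in B$, and call the resulting matrix $M$. Then $M\succeq M_1$, and $M\succeq\frac{\theta}{2r^2}I$ by (A.1). The final multiplicities satisfy $\sum_k\mu_kc_k\le(1+2\theta)\sum_kc_k$. Since $M_1M^{-1}M_1\preceq M_1$, every unit vector $u\in U$ satisfies
$$
\|M^{-1/2}u\|\le\|M^{-1/2}M_1u\|+\|M^{-1/2}(M_1-I)u\|\le\sqrt{1+\delta r}+\frac{\sqrt2\,\delta r^2}{\sqrt\theta}\le1+\theta .
$$
Thus $\operatorname{Im}K^\mu=\operatorname{Im}K^\sigma$, and $z^T(K^\mu)^+z\le(1+\theta)^2z^T(K^\sigma)^+z$ for every row $z$ of $Z_{\ell+1}$.

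Do this in every hidden layer. By Proposition 2, each squared norm grows by a factor of at most $(1+\theta)^2(1+2\theta)\le e^{\epsilon/2}\le1+\epsilon$. The reduced width is at most $r+\frac32(rq+2)\log_2(64/\delta)$. ∎

## B Rigidity of Non-Homogeneous Networks

### B.1 Proof of Lemma 8

**Logarithmic coordinates.** Let $\mathcal V$ be the span of the functions $t\mapsto\sigma(\xi t)$, $\xi\in\mathbb R$. It contains the even and odd parts of $\bar\sigma$. One of them, say $\rho$, is not linear on $(0,\infty)$. The function $h_0(u)=e^{-u}\rho(e^u)$ is then non-constant with finite limits at $\pm\infty$, so it is not periodic. Hence
$$
h(u)=h_0(u+1)-h_0(u)
$$
is not identically zero and tends to $0$ at $\pm\infty$. Rescale it so that $\max|h|=1$. It is continuous and $C^1$ outside a finite set, so $h'$ is bounded away from zero on some interval.

We will find a finite linear combination $G$ of translates of $h$ such that, for some $c>0$,
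$$
G(0)=1,\qquad|G(u)|\le1-c\min\{u^2,1\}.\tag{B.1}
$$

**Separating points.** Let $I=\{u:|h(u)|\ge1/2\}$, a compact set, and let $(u,v)\in I^2$.

- Some translate $h_a=h(\cdot+a)$ has $h_a(u)\ne-h_a(v)$. Otherwise $|h|$ would be zero or periodic.
- If $u\ne v$, some translate has $h_a(u)\ne h_a(v)$. Otherwise $h$ would be periodic.
- If $u=v$, some translate has a derivative bounded away from zero near $u$.

Each property gives a lower bound on a neighborhood of $(u,v)$. By compactness, there are $c_1>0$ and a vector $\Gamma_0=(h_{a_1},\dots,h_{a_j})$ of translates such that
$$
\|\Gamma_0(u)\pm\Gamma_0(v)\|\ge c_1|u-v|\qquad\text{on }I^2,\text{ for both signs.}
$$

**A farthest point.** Choose $\theta>0$ with $\theta\sup\|\Gamma_0\|\le1/4$ and put $\Gamma=(h,\theta\Gamma_0)$. Outside $I$ we have $\|\Gamma\|\le3/4$. Hence $\|\Gamma\|$ attains its maximum, which is at least $1$, at some $v\in I$. Define
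$$
G(u)=\langle\Gamma(u+v),\Gamma(v)\rangle/\|\Gamma(v)\|^2 .
$$
Then $G(0)=1$, and $|G(u)|\le3/4$ if $u+v\notin I$. If $u+v\in I$, maximality gives
$$
2\|\Gamma(v)\|^2\big(1\pm G(u)\big)\ge\|\Gamma(u+v)\pm\Gamma(v)\|^2\ge\theta^2c_1^2u^2 .
$$
This proves (B.1).

**Back to the original coordinates.** For $t>0$ we have $t\,h_0(\ln t+a)=e^{-a}\rho(e^at)$. So $tG(\ln t)$ is the restriction to $(0,\infty)$ of a function $\phi\in\mathcal V$ with the parity of $\rho$, and $\phi(0)=0$, $\phi(1)=1$. For $t>0$,
$$
t^2-\phi(t)^2\ge c\,t^2\min\{\ln^2t,1\}\ge\tfrac c4\operatorname{dist}(t,\{0,1\})^2 .
$$
The last inequality uses $|\ln t|\ge\frac12$ on $(0,\frac12]$, $t|\ln t|\ge\frac{1-t}2$ on $[\frac12,1]$, and $t\ln t\ge t-1$ on $[1,\infty)$. Negative $t$ follow by parity. ∎

### B.2 Rounding nearly optimal networks

From now on $L=2$, $\beta=0$ and $n_0=n_2=d$. We drop the bias columns, which have no effect on the outputs. Constants $C_\sigma$ depend only on $\sigma$ and may change from line to line.

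A network is a family of neurons with incoming weights $w_i$ and outgoing weights $v_i$ in $\mathbb R^d$. For a scalar function $\chi$, write $f^\chi_{\mathbf W}(u)=\sum_iv_i\chi(w_i\cdot u)$. Then
$$
f^\phi_{\mathbf W}(u)=\sum_{\nu=1}^p\alpha_\nu f_{\mathbf W}(\xi_\nu u).
$$
We say that $X$ *probes* $u$ if it contains all the points $\xi_\nu u$. In that case $f^\phi_{\mathbf W}(u)$ is a linear function of the training outputs.

For a finite family $S$ of vectors of $\{-1,0,1\}^d$, the *teacher* $\mathbf W_S$ has the neurons $(w,\phi(w))$, $w\in S$. The *rounding* $\hat{\mathbf W}$ of a network has the neurons $(\hat w_i,\hat v_i)$, where $\hat w_i$ is the point of $\{-1,0,1\}^d$ nearest to $w_i$, with a fixed rule for ties, and $\hat v_i=\phi(\hat w_i)$. Note that $m_1(\hat{\mathbf W})\le m_1(\mathbf W)$.

**Lemma 15.** *Suppose that $X$ probes all standard basis vectors $e_l$, and that $Y$ is the output of $\mathbf W_S$ on $X$. Then $\mathbf W_S$ is optimal and $R:=R(X,Y)=2\sum_{w\in S}\|w\|^2$. If $\mathbf W$ is $\epsilon$-optimal with $0\le\epsilon\le1$, then*
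$$
\|\mathbf W-\hat{\mathbf W}\|^2\le C_\sigma\epsilon R,\qquad\|f^\chi_{\mathbf W}(u)-f^\chi_{\hat{\mathbf W}}(u)\|\le C_\sigma\operatorname{Lip}(\chi)\,\|u\|\,R\sqrt\epsilon
$$
*for all $u\in\mathbb R^d$ and all Lipschitz $\chi$ with $\chi(0)=0$.*

*Proof.* For any network, completing the square gives
$$
\Delta(\mathbf W):=\|\mathbf W\|^2-2\sum_{l}e_l\cdot f^\phi_{\mathbf W}(e_l)=\sum_i\|v_i-\phi(w_i)\|^2+\sum_i\big(\|w_i\|^2-\|\phi(w_i)\|^2\big).\tag{B.2}
$$
This is non-negative and vanishes at the teacher. The subtracted term depends only on the training outputs. Hence $\Delta(\mathbf W)=\|\mathbf W\|^2-\|\mathbf W_S\|^2$ whenever $Z_2=Y$, and the teacher is optimal.

If $\mathbf W$ is $\epsilon$-optimal, Lemma 8 and (B.2) give
$$
\sum_i\|v_i-\phi(w_i)\|^2+\kappa\sum_i\|w_i-\hat w_i\|^2\le\epsilon R .
$$
The first estimate follows because $\phi$ is Lipschitz. For the second, write the difference as
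$$
\sum_i(v_i-\hat v_i)\chi(w_i\cdot u)+\sum_i\hat v_i\big(\chi(w_i\cdot u)-\chi(\hat w_i\cdot u)\big).
$$
By Cauchy–Schwarz, its norm is at most $\operatorname{Lip}(\chi)\|u\|\,\|\mathbf W-\hat{\mathbf W}\|\,(\|\mathbf W\|+\|\hat{\mathbf W}\|)$, and the last factor is at most $C_\sigma\sqrt R$. ∎

*Proof of Proposition 9.* Take $d=1$, let $X$ be a fixed set probing $1$, and let $S$ consist of $M$ copies of $1$. Then $R=2M$. If $C_\sigma\epsilon_0\le1/4$, an $\epsilon_0$-optimal network has $\|\hat{\mathbf W}\|\ge\sqrt R/2$. Hence $2n_1\ge\|\hat{\mathbf W}\|^2\ge M/2$. ∎

*Proof of Remark 14.* Let $P$ be a matrix such that $\langle P,Z_2\rangle=\sum_le_l\cdot f^\phi_{\mathbf W}(e_l)$ for all networks. With the labels $Y+\lambda NP$, the loss is
$$
\tfrac1N\|Z_2-Y-\lambda NP\|_F^2+\lambda\|\mathbf W\|^2=\tfrac1N\|Z_2-Y\|_F^2+\lambda\Delta(\mathbf W)+\text{const}.
$$
Both non-constant terms are non-negative. They vanish together exactly at the optimal networks of $(X,Y)$. ∎

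## C Lower Bounds

We use the following standard fact about binary expansions.

**(∗)** *If $s$ powers of two, with non-negative integer exponents, sum to $2^s-1$, then they are $1,2,\dots,2^{s-1}$.*

Indeed, if two of them were equal, repeatedly merging equal terms would give a binary expansion of $2^s-1$ with fewer than $s$ ones.

Whenever a construction uses fewer than $N$ inputs, we add arbitrary inputs labeled by the teacher.

### C.1 Proof of Theorem 10

**The teacher.** Let $k=\lfloor N/(8p)\rfloor$. Split the coordinates into a single coordinate $0$ and blocks $A,B,J_1,\dots,J_t$, with $|A|=|B|=k$. The blocks $J_1,\dots,J_t$ are specified below. Put $s=|J_1|\cdots|J_t|$.

Let $S$ be the set of $0/1$ vectors with a one at coordinate $0$ and exactly one one in each block. We write them $w^{abj}$, where $a\in A$, $b\in B$, and $j$ indexes the $s$ choices in the other blocks. The inputs will probe all basis vectors, so $R=2k^2s(t+3)$.

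Let $\mathbf W$ be $\epsilon$-optimal, and let $n_{abj}$ count the neurons with $\hat v_i=\pm w^{abj}$. We will show that all $n_{abj}=1$, which gives $m_1(\mathbf W)\ge k^2s$.

**The rounded neurons.** Suppose that $\|f^\phi_{\hat{\mathbf W}}(e_l)-f^\phi_{\mathbf W_S}(e_l)\|<1$ for all $l$. These vectors are the columns of the integer matrices $\sum_i\hat v_i\hat v_i^T$ and $\sum_{w\in S}ww^T$, which are therefore equal. So every quadratic form has the same sum over the $\hat v_i$ as over $S$.

For a block $E$, the forms
$$
\Big(w_0-\sum_{l\in E}w_l\Big)^2\qquad\text{and}\qquad\sum_{l\in E}w_l^2-w_0^2
$$
vanish on $S$. The first is non-negative, so it vanishes at every $\hat v_i$. Since $\hat v_i\in\{-1,0,1\}^d$, the second is then non-negative at every $\hat v_i$, so it vanishes there too. Hence each $\hat v_i$ is zero or of the form $\pm w^{abj}$. Finally, the form $w_aw_b$ gives
$$
\sum_jn_{abj}=s\qquad\text{for all }a\in A,\ b\in B.\tag{C.1}
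$$

**General $\sigma$.** Take $t=1$ and $s=\min\{k,\lfloor\frac1{40}\log_2(1/\epsilon)\rfloor\}$, with $s=k$ if $\epsilon=0$. For large $N$ we have $s\ge1$. Number the coordinates of $J_1$ by $j=1,\dots,s$.

The function $\psi(u)=\phi(u+1)+\phi(u-1)-2\phi(u)$ has the parity of $\phi$. We have $\psi(0)\ge0$, and $\gamma:=-\psi(1)=2-\phi(2)>0$ by Lemma 8. By continuity there are $y_j\in[0,1]$ with $\psi(y_j)=-\gamma2^{-j}$. Let $y$ be the vector with these entries on $J_1$ and zeros elsewhere.

Let $X$ probe the basis vectors, $y$, and $y\pm e_b$ for $b\in B$. This takes at most $p(4k+s+2)\le N$ inputs. Let $\eta$ be the largest distance between $f^\phi_{\hat{\mathbf W}}$ and $f^\phi_{\mathbf W_S}$ at these probed vectors. If $\epsilon=0$ then $\eta=0$. Otherwise, Lemma 15 and the bounds $k^2\le\epsilon^{-2/5}$ and $s\sqrt{s+1}\le2^s$ give
$$
2^s\eta\le C_\sigma2^s\sqrt{s+1}\,k^2s\sqrt\epsilon\le C_\sigma4^s\epsilon^{1/10}\le C_\sigma\epsilon^{1/20}\le C_\sigma N^{-1/4}.
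$$
For large $N$ we thus have $\eta<1$ and $4\eta<\gamma2^{-s}$. In particular, the description of the rounded neurons applies.

Consider the $a$-th coordinate of
$$
f^\phi_{\hat{\mathbf W}}(y+e_b)+f^\phi_{\hat{\mathbf W}}(y-e_b)-2f^\phi_{\hat{\mathbf W}}(y).\tag{C.2}
$$
The vectors $\hat w_i$ and $\hat v_i$ have the same support, so only neurons with $\hat v_i=\pm w^{abj}$ for some $j$ contribute. By parity, such a neuron contributes
$$
\hat v_{i,a}\,\psi(\hat w_{i,j}y_j)=\hat v_{i,a}\hat v_{i,j}\,\psi(y_j)=-\gamma2^{-j}.
$$
The coordinate is therefore $-\gamma\sum_jn_{abj}2^{-j}$. For the teacher it is $-\gamma(1-2^{-s})$. Both numbers are multiples of $\gamma2^{-s}$ and they differ by at most $4\eta$, so they are equal. By (C.1) and (∗), all $n_{abj}=1$. Hence $m_1(\mathbf W)\ge k^2s\ge cN^2\min\{N,\log(1/\epsilon)\}$.

**The case $\sigma=\tanh$.** Here $\phi$ is odd, so $\hat v_i=\hat w_i$. Let $s=2^t$ be the largest power of two not exceeding $\min\{2^k,\frac1{100}\log_2(1/\epsilon)\}$. Then $s\to\infty$ as $N\to\infty$, uniformly in $\epsilon\le N^{-5}$.

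Take $t$ blocks $J_r$ of size two. Let $y$ have the entry $s\ln2$ at coordinate $0$, the entries $0$ and $2^{r-2}\ln2$ on $J_r$, and zeros elsewhere. We can then index $S$ so that
$$
e^{-2y\cdot w^{abj}}=4^{-s}2^{-j},\qquad j=0,\dots,s-1 .
$$
Let $X$ probe the basis vectors and contain $y$ and $y\pm e_b$ for $b\in B$. This takes at most $5pk+3k\le N$ inputs. Let $\eta$ be the largest distance between the rounding and the teacher, for $f^\phi$ at the basis vectors and for $f^\sigma$ at $y$ and $y\pm e_b$. Since $\|y\|=O(s)$, Lemma 15 gives
$$
8^s\eta\le C_\sigma8^ss^2(t+3)k^2\sqrt\epsilon\le C_\sigma16^s\epsilon^{1/10}\le C_\sigma N^{-3/10}.
$$
So $\eta<1$ for large $N$, and the description of the rounded neurons applies again.

For $u\ge1$, with $\gamma=2(e-e^{-1})^2$,
$$
\tanh(u+1)+\tanh(u-1)-2\tanh u=-\gamma e^{-2u}+O(e^{-4u}).
$$
By oddness and (C.1), the $a$-th coordinate of (C.2), with $\sigma$ in place of $\phi$, equals $-\gamma4^{-s}\sum_jn_{abj}2^{-j}+O(s16^{-s})$. Comparing with the teacher, the integer $\sum_j(n_{abj}-1)2^{s-1-j}$ is $O(8^s\eta+s2^{-s})$, so it is zero for large $N$. By (C.1) and (∗), all $n_{abj}=1$. Hence $m_1(\mathbf W)\ge k^2s\ge cN^2\min\{2^{cN},\log(1/\epsilon)\}$. ∎

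### C.2 Proof of Theorem 13

**(a)** The assumption implies that $\sigma$ is non-homogeneous. Let $d=\lfloor(N-1)/p\rfloor$, and let $S$ consist of the $3^{d-1}$ vectors of $\{-1,0,1\}^d$ whose first coordinate is $1$. They are pairwise non-proportional. Let $X$ probe the basis vectors and contain one more point $x^*$, to be chosen. The labels are given by $\mathbf W_S$.

By Lemma 15, an optimal network equals its rounding and has squared norm $R$. Up to zero neurons, there are finitely many networks with these two properties, and they do not depend on $x^*$. Call such a network *deficient* if, for some $w^0\in S$, it has no neuron with incoming weights $\pm w^0$. It suffices to find a point $x^*$ at which every deficient network differs from the teacher.

Let $I$ be the interval of the statement, and let
$$
O=\{x:w\cdot x\in I\text{ for all }w\in S\}.
$$
This open set contains $te_1$ for $t\in I$. For a deficient network, let $g$ be the first coordinate of $f_{\mathbf W_S}-f_{\mathbf W}$. Only neurons with incoming weights in $\pm S$ contribute to it, so
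$$
g(x)=\sum_{w\in S}g_w(w\cdot x),
$$
where the $g_w$ are continuous and $g_{w^0}=\sigma$.

Suppose that $g$ vanishes on a ball in $O$. We use the standard differentiation argument for ridge functions [13]. For each $w\ne w^0$, choose $u_w$ with $u_w\cdot w=0$ and $u_w\cdot w^0=1$. Applying $\prod_{w\ne w^0}\partial_{u_w}$ in the sense of distributions removes all terms except the one for $w^0$. Hence $\sigma^{(|S|-1)}=0$ on a subinterval of $I$, and $\sigma$ is a polynomial there, a contradiction.

The zero set of $g$ is therefore closed and nowhere dense in $O$. Finitely many such sets cannot cover $O$, and we choose $x^*$ outside all of them.

**(b)** Let $k=N/2-1$ and $d=2k+1$. Write vectors of $\mathbb R^d$ as $w=(u_0,p_1,q_1,\dots,p_k,q_k)$, and define the linear forms
$$
u_r=p_r+2^{-2^{r-1}}q_r,\qquad r=1,\dots,k .
$$
Let $S$ be the set of vectors with $u_0=1$, $p_r+q_r=u_{r-1}$ and $p_rq_r=0$ for all $r$. It consists of $2^k$ pairwise non-proportional points of $[0,1]^d$. On $S$, the form $u_k$ takes each value $2^{-j}$, $0\le j<2^k$, exactly once.

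Take the $N$ inputs $e_1,\dots,e_d,2e_1$, labeled by the teacher with neurons $(w,w)$, $w\in S$. We have $|\sigma(t)|\le|t|$, with equality exactly on $[0,1]$. Identity (B.2) with $\phi=\sigma$ shows that the teacher is optimal, and that every optimal network has $v_i=w_i\in[0,1]^d$.

The outputs at $e_1,\dots,e_d$ then show that every quadratic form has the same sum over the $w_i$ as over $S$. Together with the first output at $2e_1$, they show the same for
$$
u_0\big(\sigma(2u_0)-u_0\big)=u_0\min\{u_0,1-u_0\}.
$$
This function and the forms $(p_r+q_r-u_{r-1})^2$ and $p_rq_r$ are non-negative on $[0,1]^d$ and vanish on $S$. They thus vanish at every $w_i$, so each $w_i$ is zero or belongs to $S$.

The form $u_0^2$ shows that exactly $2^k$ neurons are non-zero. The form $u_0u_k$ shows that their values of $u_k$ sum to $\sum_{j=0}^{2^k-1}2^{-j}$. By (∗), every element of $S$ occurs. ∎
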